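\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}{Example}
\newcommand{\QED}{\hspace*{\fill}$\Box$}
\newcommand{\QEX}{\hspace*{\fill}$\blacksquare$}
\newcommand{\class}[1]{{\bf #1}}
\newcommand{\Par}{{\sf Par}}
\newcommand{\Con}{{\sf Con}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\ov}{\overline}
\newcommand{\cc}{~||~}

\begin{document}
\title{Weakest Constraints for Second-Order Entailment with
Parametric Distance Comparisons\\
{\small (with Applications to Graph Classes over Metric Spaces)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weakest Constraints for Second-Order Entailment}
\institute{}
\maketitle

\begin{abstract}
We study second-order entailment over the class of all metric spaces, for
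formulae that compare distances with each other and with positive real
parameters, but do not add them. The parameter values for which such an
entailment holds always form a finite union of polyhedral cones. Thus a weakest
constraint exists even if the second-order quantifiers cannot be eliminated.
We then consider \emph{elastic} premises: universal two-variable formulae that
allow points to be duplicated and moved apart. For these, the weakest constraint
is computable for every conclusion given by constrained Horn or binary clauses.
For elastic premises and conclusions that label points with elements of a finite
structure $B$, with distances compared only to parameters, we prove a dichotomy.
The weakest constraint is computable if $B$ has a Siggers polymorphism; otherwise
even its satisfiability is undecidable. The results apply to inclusions between
graph classes used in wireless network theory.
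\end{abstract}

\section{Introduction}

Graph models of wireless networks are described by axioms that relate edges to
distances. The axioms contain parameters, such as transmission ranges, and often
also auxiliary predicates. An inclusion between two graph classes is then an
entailment $\exists \ov P\, F \models \exists \ov Q\, N$, and the task is to find
the weakest constraint on the parameters under which it holds.

Peuter, Marohn and Sofronie-Stokkermans \cite{PMS} solve this problem, for
suitable theories, when the second-order quantifiers on both sides can be
eliminated. For certain clause sets whose saturation diverges they obtain a
description by constrained Horn clauses. They leave open how to check entailment
for such fixpoints, and name the parameters as the main obstacle.

\smallskip\noindent
In this paper we determine weakest constraints without eliminating the
second-order quantifiers. Throughout, the background theory is that of all metric
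spaces, the parameters are positive real constants, and numerical terms are
compared but not added. Our main contributions are the following.
\begin{itemize}
\item For all second-order sentences of this kind, a weakest constraint exists.
It is a positive Boolean combination of inequalities
$n_1r_1+\dots+n_mr_m\le r_j$ and $n_1r_1+\dots+n_mr_m<r_j$ with $n_i\in\NN$
(Theorem~\ref{thm:exist}).
\item The constraint is computable if the premise is an \emph{elastic}
two-variable formula (Definition~\ref{def:elastic}) and the conclusion consists of
constrained Horn clauses (Theorem~\ref{thm:horn}). The conclusion may have any
number of variables, any arities and any form of recursion. This answers the
question of \cite{PMS} in our setting. Quasi unit disk graphs and transmission
graphs have elastic descriptions.
\item Suppose that the premise is elastic, that distances are compared only with
parameters, and that the conclusion asks for a labelling of the points subject to
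constraints over a finite structure $B$. Then weakest constraints are computable
if and only if $B$ has a Siggers polymorphism (Theorem~\ref{thm:dich}). So the line
between polynomial and NP-complete constraint satisfaction \cite{Bulatov,Zhuk}
reappears as the line between computable and non-computable.
\item For the positive half of this dichotomy, we show how to decide whether a
universal first-order sentence lies between two finite-domain constraint
satisfaction problems, if the second has a Siggers polymorphism
(Theorem~\ref{thm:interp}).
\end{itemize}

\noindent{\em Related work.}
The closest work is \cite{PMS}, which combines resolution in the style of SCAN
\cite{GO} with property-directed symbol elimination \cite{Sof}. Without a metric
and without parameters, entailment is decidable for guarded monotone sentences
\cite{BPR}. It is undecidable between arbitrary Horn sentences \cite{Shmueli}, so
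some restriction on the premise is needed in Theorem~\ref{thm:horn}. The full
two-variable logic of metric spaces is undecidable as well \cite{KSSWZ}. Wolter and
Zakharyaschev \cite{WZ} decide satisfiability for a modal logic of metric spaces
whose distance parameters obey given linear constraints. Here the constraint is
the output, and the conclusions are recursive and not modal.

\smallskip\noindent
Several of our tools are known. Subadditive transformations of metrics are
classical \cite{Corazza}. We compute a basis of an upward closed set by the method
of Valk and Jantzen \cite{VJ}. We describe derivation trees in monadic
second-order logic as in \cite{Courcelle}, and decide a boundedness question with
cost logic \cite{CL}, as was done for guarded logics in \cite{BCCV}. When the two
structures in Theorem~\ref{thm:interp} are equal, its criterion is essentially that
of Larose, Loten and Tardif \cite{LLT}, who need no algebraic assumption. Our proof
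for different structures adapts the absorption arguments of Barto and Kozik
\cite{BK12,BK14}. Links between polymorphisms and homotopy appear in \cite{LZ,MO}.
Our undecidability proof uses contractibility of loops, an idea applied to
distributed tasks in \cite{GK}.

\medskip\noindent{\em Structure of the paper.}
Section~\ref{sec:mot} presents the motivating problems, and Section~\ref{sec:prelim}
the definitions. Section~\ref{sec:exist} proves that weakest constraints exist.
Section~\ref{sec:horn} computes them for Horn conclusions.
Sections~\ref{sec:interp} and~\ref{sec:dich} prove the interpolation criterion and
the dichotomy. Section~\ref{sec:concl} lists open problems.

\section{Motivation}\label{sec:mot}

\noindent{\bf Graph classes.}
In \cite{PMS}, a class of graphs with edge relation $E$ is given by
\emph{inclusion}, \emph{exclusion} and \emph{transfer} axioms, the universal
closures of
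\[ \pi^i(x,y)\to E(x,y),\quad \pi^e(x,y)\to\neg E(x,y),\quad
   \pi^t(x,z,y)\wedge E(x,y)\to E(x,z). \]
The class $\class{MinDG}(r)$ has the inclusion condition $x\ne y\wedge d(x,y)\le r$.
The class $\class{MaxDG}(r)$ has the exclusion condition $d(x,y)>r$. The class
$\class{CRG}$ has the transfer condition $x\ne z\wedge d(x,z)\le d(x,y)$. The classes
$\class{C}^+$ and $\class{C}^-$ arise from $\class{C}$ by replacing $E$ with
$E\cup E^{-1}$ and $E\cap E^{-1}$, respectively. In their descriptions the original
relation $E$ is existentially quantified. For instance,
$(\class{MinDG}(r_1)\cap\class{MaxDG}(r_2))^-$ is a class of quasi unit disk graphs.

\medskip\noindent{\bf Fixpoints.}
Transfer axioms and routing conditions can express reachability. Then no
first-order equivalent exists, but the weakest constraint may still be simple.

\begin{ex}\label{ex:gate}{\em
Let $S$, $T$ and $G$ mark sources, targets and gateways. The premise says that for
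some $P$ and all $x,y$,
\[\begin{array}{l}
E(x,y)\to d(x,y)\le r_1,\qquad S(x)\to P(x),\qquad T(x)\to\neg P(x),\\
G(x)\wedge G(y)\wedge d(x,y)\le r_2\wedge P(x)\to P(y).
\end{array}\]
The conclusion says that for some $Q$ and all $x,y,z$,
\[\begin{array}{l}
S(x)\wedge G(x)\to Q(x),\qquad T(x)\to\neg Q(x),\\
E(x,z)\wedge E(z,y)\wedge G(y)\wedge Q(x)\to Q(y).
\end{array}\]
Both express non-reachability. If $2r_1\le r_2$, then $Q=P\cap G$ is a witness, by
the triangle inequality. Otherwise the path $0,r_1,2r_1$ on the real line is a
counterexample, with $S=P=\{0\}$, $T=\{2r_1\}$ and $G=S\cup T$. So the weakest
constraint is $2r_1\le r_2$.}\QEX
\end{ex}

\section{Metric structures and elastic premises}\label{sec:prelim}

\subsection{Comparison formulae}

Signatures are finite. They contain a distance function $d$, parameters
$r_1,\dots,r_m$, predicates of positive arity on points, and unary \emph{radius
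functions} $\rho$. A \emph{metric structure with parameters} $a\in\RR_{>0}^m$
interprets $d$ as a metric on a non-empty set, each $r_j$ as $a_j$, and each radius
function as a map to $\RR_{>0}$.

The \emph{numerical terms} are $r_j$, $\rho(x)$ and $d(x,y)$. \emph{Comparison
formulae} are built from atoms $P(\ov x)$, $x=y$ and $s\le s'$, where $s,s'$ are
numerical terms, using Boolean connectives and quantifiers over points, predicates
and radius functions. A \emph{threshold formula} has no radius functions, and each
of its atoms $s\le s'$ has a parameter on at least one side. A positive numerical
constant can be treated as a further parameter and substituted afterwards. The
symbol $\bowtie$ stands for $\le$ or $<$.

\begin{defi}
For comparison sentences $F$ and $\Phi$, let $\Par(F,\Phi)$ be the set of all
$a\in\RR_{>0}^m$ such that every metric structure with parameters $a$ which satisfies
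$F$ also satisfies $\Phi$. A \emph{weakest constraint} for $F\models\Phi$ is a formula
of real arithmetic that defines $\Par(F,\Phi)$ within $\RR_{>0}^m$.
\end{defi}
Symbols that are existentially quantified at the front of a premise can be renamed
apart and left free. We therefore omit these quantifiers.

A \emph{constrained clause} $\phi\cc C$ stands for the universal closure of
$\phi\to C$. Here $C$ is a clause whose predicates belong to a list $\ov Q$, and
$\phi$ is a quantifier-free comparison formula without $\ov Q$. It is \emph{Horn} if
$C$ has at most one positive literal, and \emph{binary} if $C$ has at most two
literals. Let $N$ be a finite set of constrained clauses. By propositional
compactness, a structure satisfies $\exists\ov Q\,N$ iff all its finite
substructures do.

A \emph{type} on a finite set $W$ of points consists of truth values for the
predicate atoms over $W$, other than $\ov Q$-atoms, and a total preorder on the terms
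$r_j$, $\rho(u)$ and $d(u,v)$ with $u,v\in W$, $u\ne v$. We identify $d(u,v)$ with
$d(v,u)$, and regard $d(u,u)$ as smaller than all these terms. A type decides every
quantifier-free formula over $W$ without $\ov Q$. A \emph{point type} is a type on one
point. A type on at most two points is realized at every $a$ that orders the
parameters as the type prescribes.

\subsection{Elastic premises}

Let $F=\forall x\forall y\,\psi(x,y)$ with $\psi$ quantifier-free. A structure with
exactly two points is \emph{repairable} if it can be turned into a model of $F$ by
changing predicates only on tuples that contain both points.

\begin{defi}\label{def:elastic}
$F$ is \emph{elastic} if the following holds for every model $M$ of $F$ and all points
$u,v$ of $M$, possibly equal. Every two-point structure with the parameters of $M$,
whose points have the types of $u$ and $v$ and are at distance at least $d(u,v)$, is
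repairable.
\end{defi}

\begin{ex}\label{ex:elastic}{\em
The premise in Example~\ref{ex:gate} is elastic: to repair a pair, delete the edges
between its points. The axioms of $\class{MinDG}(r_1)\cap\class{MaxDG}(r_2)$ together
with $r_1\le r_2$ are elastic: join the two points iff their distance is at most $r_1$.
The following description of transmission graphs is elastic too:
\[ r_1\le\rho(x)\le r_2\ \wedge\ \bigl(x\ne y\to(E(x,y)\leftrightarrow d(x,y)\le\rho(x))\bigr). \]
For $r_1\le r_2$, its finite models are the finite graphs in
$\class{CRG}\cap\class{MinDG}(r_1)\cap\class{MaxDG}(r_2)$; take for $\rho(u)$ the maximum
of $r_1$ and the lengths of the edges leaving $u$. Adding a new predicate defined as
$E\cup E^{-1}$ or $E\cap E^{-1}$ preserves elasticity.}\QEX
\end{ex}

\begin{lem}\label{lem:beta}
Let $F$ be elastic. Fix a total preorder on the parameters, and let $O$ be the set of
all $a$ that induce it. For point types $\tau,\tau'$ with this preorder that satisfy $F$,
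one can compute a formula $\beta_{\tau,\tau'}(\delta)$ of the form $\bot$, $\top$ or
$r_j\bowtie\delta$ with the following property. A two-point structure with parameters in
$O$, point types $\tau,\tau'$ and distance $\delta$ is repairable iff
$\beta_{\tau,\tau'}(\delta)$ holds. Moreover, $\beta_{\tau,\tau}=\top$.
\end{lem}
{\em Proof:}
By elasticity, repairability depends only on $a,\tau,\tau',\delta$, and is preserved
when $\delta$ grows. Applying an increasing bijection of $[0,\infty)$ to all values of a
two-point structure gives a two-point metric structure of the same type. So for fixed
$\tau,\tau'$ only the position of $\delta$ among the parameters matters. An upward closed
set of positions has one of the stated forms, and we find it by inspecting the finitely
many two-point types. The last claim is the case $u=v$ of
Definition~\ref{def:elastic}.\QED

\medskip\noindent{\bf Convention.}
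To compute $\Par(F,\Phi)$ it suffices to compute its intersection with each of the
finitely many sets $O$. The point types occurring in one model of $F$ form a non-empty
set $\Theta$ on which $\beta$ is never $\bot$. For each such $\Theta$, let $F_\Theta$ be $F$
with the additional requirement that all point types lie in $\Theta$. It is elastic, and
within $O$ the set $\Par(F,\Phi)$ is the intersection of the sets $\Par(F_\Theta,\Phi)$.
In our algorithms we therefore fix $O$ and $\Theta$, and assume $F=F_\Theta$.

\section{Existence of weakest constraints}\label{sec:exist}

An \emph{elementary inequality} has the form $n\cdot r\bowtie r_j$ with $n\in\NN^m$. We
write $|n|$ for the sum of the entries of $n$. One elementary inequality is \emph{below}
another if they have the same $j$ and $\bowtie$, and its vector is componentwise at most
that of the other. A \emph{down-set} is a downward closed set of elementary
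inequalities. The inequalities true at $a\in\RR_{>0}^m$ form a finite down-set $D(a)$.

By Dickson's lemma, every subset of $\NN^m$ has finitely many minimal elements. We use
two consequences; the first also needs Higman's lemma \cite{Higman}.
\begin{itemize}
\item[(W)] Every infinite sequence $S_1,S_2,\dots$ of finite down-sets has $i<l$ with
$S_i\subseteq S_l$.
\item[(E)] Let $c$ be a positive vector and $\gamma\in\RR$. For all sufficiently small
$\varepsilon>0$, the vector $c'=c-(\varepsilon,\dots,\varepsilon)$ is positive, and
$n\cdot c>\gamma$ implies $n\cdot c'>\gamma$ for all $n$.
\end{itemize}
For (E) it suffices to check the minimal $n$ with $n\cdot c>\gamma$.

\begin{lem}\label{lem:transform}
If $D(a)\subseteq D(b)$, then there is an increasing subadditive bijection $f$ of
$[0,\infty)$ with $f(b_j)=a_j$ for all $j$.
\end{lem}
{\em Proof:}
By assumption, $n\cdot b\ge b_j$ implies $n\cdot a\ge a_j$, and $n\cdot b>b_j$ implies
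$n\cdot a>a_j$. Put $c=a-\varepsilon b$, so that
\[ n\cdot c-c_j=(n\cdot a-a_j)-\varepsilon(n\cdot b-b_j). \]
For small $\varepsilon>0$ the vector $c$ is positive, and this expression is non-negative
for the finitely many minimal $n$ with $n\cdot b\ge b_j$. Hence $n\cdot b\ge b_j$ always
implies $n\cdot c\ge c_j$. Choose $\lambda>0$ such that $\lambda(b_j-n\cdot b)\ge c_j$ for
the finitely many pairs $(n,j)$ with $n\cdot b<b_j$. Define
\[ g(t)=\min_{n\in\NN^m}\bigl(n\cdot c+\lambda\max(0,\,t-n\cdot b)\bigr). \]
The minimum exists because $c$ is positive. The function $g$ is non-decreasing and
$\lambda$-Lipschitz, and $g(0)=0$. Adding minimizing vectors shows that $g$ is
subadditive. The choices of $\varepsilon$ and $\lambda$ give $g(b_j)\ge c_j$, and the $j$-th
unit vector gives equality. Take $f(t)=g(t)+\varepsilon t$.\QED

\begin{thm}\label{thm:exist}
For all comparison sentences $F$ and $\Phi$, the entailment $F\models\Phi$ has a weakest
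constraint that is a finite disjunction of finite conjunctions of elementary
inequalities.
\end{thm}
{\em Proof:}
Let $a\in\Par(F,\Phi)$ and $D(a)\subseteq D(b)$. Given a metric structure with parameters
$b$, apply the function $f$ of Lemma~\ref{lem:transform} to all its numerical values.
Since $f$ is increasing and subadditive, the result is a metric structure with
parameters $a$. Since $f$ is an order isomorphism, both structures satisfy the same
comparison sentences. Hence $b\in\Par(F,\Phi)$.

By (W), the family $\{D(a)\mid a\in\Par(F,\Phi)\}$ has finitely many minimal members
$S_1,\dots,S_k$. So $b\in\Par(F,\Phi)$ iff $S_i\subseteq D(b)$ for some $i$, that is, iff
$b$ satisfies $\bigvee_i\bigwedge S_i$.\QED

\begin{ex}\label{ex:sharp}{\em
The theorem fails if addition is allowed. Take the premise $\top$ and the clauses
\[ \rho(x)=r_1\cc Q(x),\quad \rho(y)=\rho(x)+r_1\cc Q(x)\to Q(y),\quad
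   \rho(x)=r_2\cc\neg Q(x). \]
The entailment fails exactly when $r_2/r_1$ is an integer.

It also fails if we admit only subsets of the Euclidean plane. Take $\top$ and
\[\begin{array}{l}
d(x,z)=r_1\cc Q(x,x,z),\qquad \top\cc Q(x,y,z)\to Q(x,z,y),\\
d(y,w)=d(z,w)=r_1\cc Q(x,y,z)\to Q(x,y,w),\\
d(x,y)=r_2\cc\neg Q(x,y,z).
\end{array}\]
In the plane, $Q(x,y,z)$ is derivable iff $yz$ is an edge of a triangular lattice of side
$r_1$ through $x$. The entailment fails exactly when $r_2/r_1$ is a distance in the unit
triangular lattice. In both cases the bad ratios form an infinite discrete set, which is
not definable in the real field.}\QEX
\end{ex}
The proof of Theorem~\ref{thm:exist} is not effective. The next lemma, which follows
\cite{VJ}, says what is missing. For a finite set $U$ of elementary inequalities, let
$D_U$ be the largest down-set disjoint from $U$. It may be infinite.

\begin{lem}\label{lem:vj}
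Let $\G$ be a family of finite down-sets, closed under passing to larger finite
down-sets. Assume that for $a\in O$ we have $a\in\Par(F,\Phi)$ iff $D(a)\in\G$. From an
algorithm that decides, given $U$, whether $D_U$ includes a member of $\G$, one can
compute a definition of $\Par(F,\Phi)\cap O$ of the form in Theorem~\ref{thm:exist}.
\end{lem}
{\em Proof:}
Each finite down-set equals $D_U$ for a computable $U$, so membership in $\G$ is
decidable. Suppose we have found $S_1,\dots,S_k\in\G$, initially with $k=0$. A down-set
includes none of the $S_i$ iff it lies in $D_U$ for some $U$ formed by choosing one element
of each $S_i$. Test these finitely many $U$. If a test succeeds, search for
$S_{k+1}\in\G$ inside $D_U$ and repeat. By (W) the process stops. Then every member of $\G$
includes some $S_i$, so $\bigvee_i\bigwedge S_i$ defines $\Par(F,\Phi)$ within $O$. The set
$O$ is itself defined by elementary inequalities.\QED

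\section{Entailment with fixpoints}\label{sec:horn}

\begin{thm}\label{thm:horn}
Given an elastic premise $F$ and a finite set $N$ of constrained Horn clauses, one can
compute a weakest constraint for $F\models\exists\ov Q\,N$.
\end{thm}
A counterexample to the entailment contains a derivation of $\bot$. We attach to each
possible derivation the elementary inequalities that prevent its realization. The test
in Lemma~\ref{lem:vj} then becomes a boundedness problem on trees.

\subsection{Candidates for counterexamples}

We may assume that every clause has a variable. Let $k$ bound the number of variables
in a clause.

\begin{defi}
A \emph{candidate} consists of a finite set $V$ of points and a finite rooted tree. Each
node carries a ground instance over $V$ of a clause of $N$, and a type on its \emph{bag},
the set of points used in the instance. We require:
\begin{itemize}
\item[(i)] The root has head $\bot$, and the body atoms of each node are the heads of its
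children, with one child per atom.
\item[(ii)] The type of each node satisfies $F$ and the constraint of its instance.
\item[(iii)] For each point, the nodes whose bags contain it form a non-empty connected
set. The types of adjacent nodes agree on their common points.
\end{itemize}
\end{defi}
Each $u\in V$ thus has a point type $\tau_u\in\Theta$. The \emph{local terms} of a
candidate are the terms ordered by its types. The local terms $d(u,v)$ are the edges of a
graph on $V$. A \emph{rule} is an inequality $s\bowtie\sum X$, where $s$ is a local term
and $X$ is a non-empty set of local terms, of one of three kinds:
\begin{itemize}
\item[(R1)] $s\bowtie s'$, if this holds in the type of some node;
\item[(R2)] $d(u,v)\le\sum X$, if $X$ is the edge set of a simple path from $u$ to $v$;
\item[(R3)] $r_j\bowtie\sum X$, if $X$ is the edge set of a simple path from $u$ to $v$ and
$\beta_{\tau_u,\tau_v}$ is $r_j\bowtie\delta$.
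\end{itemize}
A \emph{solution at} $a$ gives positive values to the local terms, with $r_j=a_j$, such
that all rules hold.

\begin{lem}\label{lem:cand}
Let $a\in O$. Then $a\notin\Par(F,\exists\ov Q\,N)$ iff some candidate has a solution
at $a$.
\end{lem}
{\em Proof:}
Let $M$ be a counterexample with parameters $a$. The ground Horn clauses whose
constraints hold in $M$ are unsatisfiable, so they admit a finite derivation tree of
$\bot$. For each point of $M$, introduce a separate copy for each connected component of
the set of nodes that use it. With the types taken from $M$, this gives a candidate. Give
the local terms their values in $M$. They are positive, since the points of a bag are
copies of distinct points. Rules (R1) hold trivially, and rules (R2) by the triangle
inequality. In (R3) we have $\tau_u\ne\tau_v$, so $u$ and $v$ are copies of distinct points.
Their distance satisfies $\beta_{\tau_u,\tau_v}$ by Lemma~\ref{lem:beta}, and is at most the
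length of the path.

Conversely, take a solution and a constant $C$ larger than all its values. Define a
metric on $V$ as the minimum of $C$ and the shortest-path distance. By (R2) it agrees with
the solution on local terms. Take the radii from the solution. Interpret the predicates
on tuples inside a bag as its type prescribes, and arbitrarily elsewhere. This is
consistent, because the nodes whose bags contain a given tuple form a connected set. By
(R1), every bag has its prescribed type.

If $u$ and $v$ share no bag, their distance satisfies $\beta_{\tau_u,\tau_v}$, by (R3) and the
choice of $C$. Repair all these pairs. The repairs affect disjoint sets of tuples, none
inside a bag. We obtain a model of $F$ in which the tree derives $\bot$.\QED

\medskip\noindent
A rule is \emph{unary} if $|X|=1$. A cycle of unary rules that contains a strict rule
excludes all solutions. From now on, candidates are required to have no such cycle.

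An \emph{estimate} is a finite tree labelled with local terms. Its leaves are
parameters, and each inner node $s$ uses a rule $s\bowtie\sum X$ and has one child for each
element of $X$. Its \emph{weight} $n\in\NN^m$ counts the leaves labelled with each
parameter. It is \emph{strict} if it uses a strict rule. An estimate with root $r_j$
\emph{yields} the inequality $n\cdot r\le r_j$ if it is strict, and $n\cdot r<r_j$ otherwise.
Let $\Con(t)$ be the set of inequalities yielded by the estimates of a candidate $t$.

\begin{lem}\label{lem:est}
A candidate $t$ has a solution at $a$ iff $\Con(t)\cap D(a)=\emptyset$.
\end{lem}
{\em Proof:}
In a solution, the root of an estimate of weight $n$ has value at most $n\cdot a$, and
less than $n\cdot a$ if the estimate is strict. So every inequality in $\Con(t)$ is false
at $a$.

For the converse, we extend estimates by allowing any local term as an \emph{extra} leaf
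of value $a_0=1+\max_j a_j$. Weights now lie in $\NN^{m+1}$; put $\hat a=(a_0,a)$. Every
extended estimate with root $r_j$ satisfies $n\cdot\hat a\ge a_j$, with strict inequality if
it is strict. Without extra leaves this is the assumption, and otherwise it follows from
$a_0>a_j$.

Let $T$ be the number of local terms. A chain of unary rules contains at most $T$ strict
rules, since their left-hand sides are distinct. An estimate with $|n|$ leaves has fewer
than $|n|$ branching nodes and fewer than $2|n|$ maximal chains of unary rules. So the
number $\kappa$ of its nodes that use a strict rule is at most $3T|n|$. By (E), choose
$\varepsilon>0$ such that $a'=\hat a-3T(\varepsilon,\dots,\varepsilon)$ is positive and
$n\cdot\hat a>a_j$ implies $n\cdot a'>a_j$, for all $n$ and $j$. The \emph{value} of an
extended estimate is
\[ n\cdot\hat a-\kappa\varepsilon\ \ge\ n\cdot a'\ \ge\ \min\nolimits_i a'_i\ >\ 0. \]
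Let $z_s$ be the infimum of the values of the extended estimates with root $s$. Joining
estimates under a new root shows that $z$ satisfies every rule, with slack at least
$\varepsilon$ if the rule is strict. The one-node estimate gives $z_{r_j}\le a_j$. A non-strict
estimate with root $r_j$ has value $n\cdot\hat a\ge a_j$, and a strict one has value at least
$n\cdot a'>a_j$. Hence $z_{r_j}=a_j$.\QED

\subsection{Reduction to boundedness}

\emph{Cost MSO} extends monadic second-order logic (MSO) with atoms $|Z|\le\nu$. Here $Z$
is a set variable, $\nu$ is a single variable for a natural number, and these atoms occur
only positively.

\begin{thm}[\cite{CL}]\label{thm:cl}
It is decidable whether, for a given cost MSO sentence, there is a value of $\nu$ for which
it holds in all finite trees over a given finite ranked alphabet.
\end{thm}

\noindent{\em Proof of Theorem~\ref{thm:horn}:}
Let $\G$ consist of the finite down-sets that meet $\Con(t)$ for every candidate $t$. By
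Lemmas~\ref{lem:cand} and~\ref{lem:est}, $\G$ satisfies the assumptions of
Lemma~\ref{lem:vj}. Given $U$, let $c(t)$ be the least $|n|$ of an inequality in
$\Con(t)\cap D_U$, or $\infty$ if there is none. Then $D_U$ includes a member of $\G$ iff $c$
has a finite bound on the set of all candidates. We show how to decide this.

\smallskip\noindent{\em Step 1: Encoding.}
At each node, number the points of the bag from $1$ to at most $k$. Record the clause
instance, the type, and which points coincide with which points of the parent. This
encodes candidates as trees over a finite ranked alphabet. Represent a point or a local
term by the highest node at which it occurs, together with an index from a fixed finite
set. A set of local terms is then a fixed number of sets of nodes. The statement
``$s\bowtie\sum X$ is a rule'' involves only labels and simple paths, so it is expressible in
MSO. So is the property of being the code of a candidate, including the condition on
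cycles.

\smallskip\noindent{\em Step 2: Estimates in MSO.}
Let $K\ge1$ bound the entries of the vectors occurring in $U$. Whether
$n\cdot r\bowtie r_j$ lies in $D_U$ depends only on $j$, $\bowtie$ and the componentwise
minimum $\min(n,K)$. The \emph{profile} of an estimate consists of $\min(n,K)$ and the
information whether it is strict. There are $p=2(K+1)^m$ profiles.

For a set $Z$ of local terms, a \emph{$Z$-estimate} is one in which every non-unary rule
has $X\subseteq Z$. Let $Y_\pi$ be the set of roots of $Z$-estimates with profile $\pi$. These
sets form the least family that accounts for the one-node estimates and has the following
closure property. Suppose that $s\bowtie\sum X$ is a rule, that it is unary or
$X\subseteq Z$, and that $X$ is partitioned into sets $X_\pi\subseteq Y_\pi$. Then
$s\in Y_{\pi'}$, where $\pi'$ is the resulting profile. It is determined by $\bowtie$ and the
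numbers $\min(|X_\pi|,K)$. So the closure property, and hence the least family, is
MSO-definable. Thus the following is expressible in MSO:
\[ \chi(Z):\quad\text{some $Z$-estimate yields an inequality in $D_U$.} \]

\noindent{\em Step 3: Comparing costs.}
Let $c'(t)$ be the least size of a set $Z$ with $\chi(Z)$. In an estimate of weight $n$, the
branching nodes have fewer than $2|n|$ children in total. So $c'\le2c$.

Conversely, take a $Z$-estimate with as few nodes as possible for its root and profile.
No branch has two nodes with the same term whose subtrees have the same profile, since we
could replace the upper subtree by the lower one. The children of a branching node lie in
$Z$. So each branch has at most $p|Z|$ branching nodes, each with at most $|Z|$ children.
Hence $c\le(c'+1)^{pc'}$.

Thus $c$ is bounded iff $c'$ is. We decide the latter by applying Theorem~\ref{thm:cl} to
the sentence ``if the tree codes a candidate, then some $Z$ with $\chi(Z)$ is represented by
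node sets of size at most $\nu$''.\QED

\subsection{Application: Inclusions between graph classes}

Theorem~\ref{thm:horn} applies in particular to the constrained Horn clauses by which
\cite[Section~5.2]{PMS} represents infinite saturations, if their constraints are
quantifier-free comparison formulae. It also covers the following conclusions.

\begin{cor}\label{cor:krom}
For elastic premises, weakest constraints are computable for conclusions given by binary
constrained clauses. In particular, they are computable for inclusions
$\gamma(\class{C})\subseteq\gamma'(\class{C}')$ over metric spaces, where
\begin{itemize}
\item $\class{C}$ is $\class{MinDG}(r_1)\cap\class{MaxDG}(r_2)$ or its intersection with
$\class{CRG}$, with $r_1\le r_2$;
\item $\class{C}'$ is given by inclusion, exclusion and transfer axioms whose conditions are
arbitrary quantifier-free comparison formulae not containing $E$;
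\item each of $\gamma,\gamma'$ is the identity, $\cdot^+$ or $\cdot^-$.
\end{itemize}
\end{cor}
{\em Proof:}
By \cite{APT} and compactness, a set of non-empty ground binary clauses is unsatisfiable
iff its implication graph has paths from some literal to its negation and back.
Introduce a reachability predicate for each pair of signed predicate symbols. The edges,
transitivity, and the absence of such a pair of paths are then expressed by constrained
Horn clauses. Clauses $\phi\cc\bot$ are kept.

For the second claim, the axioms of $\class{C}'$ and the definition of $\gamma'$ are binary
clauses in the hidden edge relation. Only finite structures matter, and on these the
premise has an elastic description by Example~\ref{ex:elastic}.\QED

\section{Interpolants between constraint satisfaction problems}\label{sec:interp}

To go beyond fixpoints we need a result on finite relational structures. We write
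$X\to B$ if there is a homomorphism. A \emph{polymorphism} of $B$ is a homomorphism
$B^n\to B$. A \emph{Siggers} operation satisfies $s(x,y,z,x)=s(y,x,y,z)$. An operation is
\emph{idempotent} if $s(x,\dots,x)=x$. A \emph{pp-formula} is an existentially quantified
conjunction of atoms. A \emph{pp-power} of $B$ is a structure on some $B^n$ whose relations
are defined by pp-formulae over $B$.

Subalgebras are non-empty. A subalgebra $C$ of an idempotent algebra is \emph{absorbing}
if some term operation, of arity at least two, takes a value in $C$ whenever all but at
most one of its arguments lie in $C$. By a \emph{tuple} of a structure we mean a tuple in one
of its relations, together with the relation symbol. \emph{Cycles} are taken in the
incidence multigraph of elements and tuples.

\begin{thm}[\cite{BOP,FV,BK12}]\label{thm:facts}
Let $B$ be a finite relational structure.
\begin{itemize}
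\item[(a)] If $B$ has a Siggers polymorphism, it is homomorphically equivalent to a finite
structure with an idempotent one. Otherwise every finite structure is homomorphically
equivalent to a pp-power of $B$ {\rm\cite[Theorems 1.3, 1.4]{BOP}}.
\item[(b)] For every finite $X\not\to B$ and every $g$, there is a finite $X'\to X$ with
$X'\not\to B$ that has no cycle through at most $g$ tuples {\rm\cite{FV}}.
\item[(c)] Let $s$ be an idempotent Siggers operation on $B$. Let $B_1,B_2$ be subalgebras
of finite powers of $(B,s)$ without proper absorbing subalgebras. If a subalgebra of
$B_1\times B_2$ projects onto both factors and is connected as a bipartite graph, then it
equals $B_1\times B_2$ {\rm\cite[Absorption Theorem]{BK12}}.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:interp}
Let $A$ and $B$ be non-empty finite structures with the same finite relational signature,
and let $B$ have a Siggers polymorphism. The following are equivalent, and it is decidable
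whether they hold.
\begin{itemize}
\item[(1)] There is a $\nu\ge1$ such that $X\to B$ for every finite $X$ all of whose
substructures with at most $\nu$ elements map to $A$.
\item[(2)] There are maps $h\colon A\to B$ and $g_0,\dots,g_L\colon A^2\to B$, with $L\ge1$,
$g_0(a,a')=h(a)$ and $g_L(a,a')=h(a')$, such that for every relation symbol $R$,
\[ \bigl(g_{i_1}(a_1,a'_1),\dots,g_{i_l}(a_l,a'_l)\bigr)\in R^B \]
whenever $\ov a,\ov a'\in R^A$ and the \emph{levels} $i_1,\dots,i_l$ differ by at most one.
\end{itemize}
\end{thm}
Condition (1) says that some universal sentence is implied by $X\to A$ and implies
$X\to B$. We begin with a sufficient condition for $X\to B$.

A \emph{step} in $X$ consists of a tuple $e=(x_1,\dots,x_l)$ and positions $p\ne q$. It leads
from $x_p$ to $x_q$. A \emph{walk} is a non-empty sequence of steps, each starting where the
previous one ends. A \emph{system} on $X$ consists of non-empty sets $B_x\subseteq B$ and, for
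each tuple $e\in R^X$, a set $R_e\subseteq R^B$ whose $p$-th projection is $B_{x_p}$ for all $p$.
The relation of a step is the projection of $R_e$ to $(p,q)$. The relation of a walk is the
composite of those of its steps. A system is \emph{mixing} if:
\begin{itemize}
\item[(M1)] any two members of $R_e$ are joined by a sequence in $R_e$ whose consecutive
members differ in at most one position;
\item[(M2)] for every closed walk at $x$, some power of its relation is $B_x\times B_x$.
\end{itemize}

\begin{lem}\label{lem:mix}
Let $B$ have an idempotent Siggers polymorphism $s$. Let $X$ be finite, with no repeated
entry in any tuple. If $X$ has a mixing system, then $X\to B$.
\end{lem}
{\em Proof:}
Close all sets $B_x$ and $R_e$ under $s$. This gives a system. It satisfies (M1), because
$t(u_1,\dots,u_n)$ is joined to $t(u_1,\dots,u_1)=u_1$ by moving one argument at a time. It
satisfies (M2), because the relations of walks are now subalgebras and, by idempotence,
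$S\times S$ generates the square of the subalgebra generated by $S$. Choose a mixing system of
subalgebras for which $\sum_x|B_x|$ is minimal.

Suppose that some $B_x$ has a proper absorbing subalgebra $C$. The image of an absorbing
subalgebra under the relation of a step is absorbing. We can choose $(x,C)$ so that every
step from $x$ to any $y$ maps $C$ onto $B_y$. Otherwise we could pass from one such pair to
another forever. A repetition would then give a closed walk that maps a proper non-empty
subset onto itself, contradicting (M2).

Replace $B_x$ by $C$, and delete from each $R_e$ the members whose entry at $x$ is outside
$C$. Since $x$ occurs at most once in $e$, the choice of $(x,C)$ shows that the result is a
system of subalgebras. We prove that it is mixing. Let $t$, of arity $n$, witness that $C$ is
absorbing.

For (M1), let $u,v$ lie in the new $R_e$, and let $u=w_0,w_1,\dots,w_l=v$ join them in the old
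one. The tuples $t(v,\dots,v,w_i,u,\dots,u)$, with $w_i$ in any argument, lie in the new $R_e$
and join $u$ to $v$.

For (M2), replace a closed walk at $y$ by a power whose old relation is full and whose new
relation $H$ satisfies $H\circ H=H$. Let $b,c$ lie in the new $B_y$. As $H$ is finite and
transitive and projects onto this set on both sides, there are $b',c'$ with
$(b,b'),(b',b'),(c',c'),(c',c)\in H$. Apply $t$ to $i-1$ new realizations of $(c',c')$ along the
walk, one old realization of $(b',c')$, and $n-i$ new realizations of $(b',b')$. The result is
a new realization of $(t_{i-1},t_i)$, where $t_i=t(c',\dots,c',b',\dots,b')$ has $i$ entries $c'$.
Since $t_0=b'$ and $t_n=c'$, transitivity gives $(b,c)\in H$.

This contradicts minimality, so no $B_x$ has a proper absorbing subalgebra. Neither has a
product of such algebras: the projection of an absorbing subalgebra to one factor is
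absorbing and, by idempotence, so is each non-empty fibre. By (M1),
Theorem~\ref{thm:facts}(c) and induction on $p$, the projection of $R_e$ to the first $p$
positions is $B_{x_1}\times\dots\times B_{x_p}$. So any choice of elements of the sets $B_x$ is a
homomorphism.\QED

\medskip\noindent{\em Proof of Theorem~\ref{thm:interp}:}
Condition (2) is a reachability question in a finite graph whose vertices are maps
$A^2\to B$. It is therefore decidable.

\smallskip\noindent(1) $\Rightarrow$ (2):
Form a structure on $A^2\times\{0,\dots,\nu\}$. Its $R$-tuples are the
$((a_p,a'_p,i_p))_p$ with $\ov a,\ov a'\in R^A$ and levels differing by at most one. Obtain $J$
by forgetting $a'$ on level $0$ and $a$ on level $\nu$. A substructure of $J$ with at most $\nu$
elements misses a level. It maps to $A$ by the first coordinate below that level and by the
second above it. So $J\to B$. This gives $g_0,\dots,g_\nu$ as required, except that
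$g_0(a,a')=h(a)$ and $g_\nu(a,a')=h'(a')$ with possibly $h'\ne h$. Continue the sequence by
$g_{\nu+i}(a,a')=g_{\nu-i}(a',a')$ for $1\le i\le\nu$.

\smallskip\noindent(2) $\Rightarrow$ (1):
Both conditions are invariant under homomorphic equivalence of $B$. By
Theorem~\ref{thm:facts}(a) we may assume that the Siggers polymorphism is idempotent. By (b) it
suffices to treat structures $X$ whose tuples have no repeated entries.

Put $A_0(x)=A$. Let $A_{i+1}(x)$ consist of those $a\in A_i(x)$ such that, for every tuple
$e\in R^X$ with $x_p=x$, there is $\ov a\in R^A$ with $a_p=a$ and $a_q\in A_i(x_q)$ for all $q$. By
induction, $a\notin A_i(x)$ is witnessed by a substructure, of size bounded independently of
$X$, that has no homomorphism to $A$ with $x\mapsto a$. For the induction step, take the tuple
$e$ responsible and the witnesses for all values excluded at its entries. So for a suitable
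$\nu$, the assumption in (1) makes every $A_{6L}(x)$ non-empty.

Call a triple $(a,a',i)$ with $0\le i\le L$ \emph{admissible at} $x$ if $a\in A_{L+i}(x)$ and
$a'\in A_i(x)$. Its \emph{value} is $g_i(a,a')$. Let $B_x$ be the set of values of triples
admissible at $x$. Let $R_e$ consist of the tuples displayed in (2) for which each
$(a_p,a'_p,i_p)$ is admissible at $x_p$. Lowering the level preserves admissibility. We use two
moves.
\begin{description}
\item[Descent.] Let $(a,a',i)$ be admissible at $x_p$, with $i\ge1$. Then $a,a'$ extend to
$\ov a,\ov a'\in R^A$ such that every $(a_q,a'_q,i-1)$ is admissible at $x_q$. Using level $i$ at
$p$ and level $i-1$ elsewhere gives a member of $R_e$.
\item[Restart.] If $(a,a',0)$ is admissible at $x$ and $c\in A_{2L}(x)$, then $(c,a,L)$ is
admissible at $x$ and has the same value $h(a)$.
\end{description}
The two moves show that $R_e$ projects onto every $B_{x_p}$. So we have a system.

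For (M1), fix $\ov c\in R^A$ with $c_p\in A_{2L}(x_p)$ for all $p$. Starting from any member of
$R_e$, lower one maximal level at a time until we reach $h(\ov a)$. Restart in all positions
with $\ov c$, and lower the levels again. We reach $h(\ov c)$.

For (M2), it suffices to show that every walk $y_0,\dots,y_{4L}$ with $4L$ steps has the full
relation. Starting with $c^0\in A_{6L}(y_0)$, choose for the $j$-th step a tuple $\ov c^{\,j}$ of $A$
that has $c^{j-1}$ at the starting position and whose entries lie in the respective sets
$A_{6L-j}\subseteq A_{2L}$. Let $c^j$ be its entry at the end position. Take any element of
$B_{y_0}$. Descending for some number $i\le L$ of steps, we reach level $0$ at $y_i$. Restart with
$c^i$, and descend for $L$ further steps, using the tuples $\ov c^{\,j}$ as first components. We
reach the value $h(c^{i+L})$. The tuples $h(\ov c^{\,j})$ then lead to $h(c^{2L})$ at $y_{2L}$. The
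same argument, read backwards, connects $h(c^{2L})$ to every element of $B_{y_{4L}}$.

So the system is mixing, and $X\to B$ by Lemma~\ref{lem:mix}.\QED

\section{A dichotomy}\label{sec:dich}

\begin{defi}
Let $B$ be a non-empty finite relational structure. A \emph{$B$-conclusion} states that there
are functions $q_1,\dots,q_\kappa$ from the points to $B$ satisfying finitely many conditions
\[ \phi(\ov x)\cc\pi\bigl(q_{i_1}(x_{j_1}),\dots,q_{i_l}(x_{j_l})\bigr), \]
where $\phi$ is a quantifier-free threshold formula and $\pi$ is a pp-formula over $B$. A
\emph{$B$-problem} consists of an elastic threshold premise $F$ and a $B$-conclusion $\Phi$.
\end{defi}
Coding the functions by unary predicates turns $\Phi$ into a sentence $\exists\ov Q\,N$.
Examples are colouring conditions and systems of parity constraints.

\begin{thm}\label{thm:dich}
Let $B$ be a non-empty finite relational structure.
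\begin{itemize}
\item[(1)] If $B$ has a Siggers polymorphism, then weakest constraints for $B$-problems are
computable.
\item[(2)] Otherwise it is undecidable whether a $B$-problem with two parameters has
$\Par(F,\Phi)\ne\emptyset$. In particular, weakest constraints are not computable.
\item[(3)] In both cases it is decidable, given a $B$-problem and a rational vector $a$, whether
$a\in\Par(F,\Phi)$.
\end{itemize}
\end{thm}

\subsection{Case 1: There is a Siggers polymorphism}

The two lemmas of this subsection hold for every $B$. Let $k\ge2$ bound the number of
variables in a condition of $\Phi$. A \emph{threshold type} is like a type, except that it
records only the position of each distance among the parameters. Let $\sigma$ have an $l$-ary
relation symbol for each threshold type on $\{1,\dots,l\}$, $1\le l\le k$, that satisfies $F$.

A finite model $M$ of $F$ gives a $\sigma$-structure $X(M)$: each tuple of at most $k$ distinct
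points belongs to the relation named by its type. Define a $\sigma$-structure $B'$ on $B^\kappa$.
Its relation $\theta$ consists of the labellings of $1,\dots,l$ that satisfy all instances over
these points of the conditions of $\Phi$, with $\phi$ evaluated in $\theta$. Then
\[ M\models\Phi\quad\text{iff}\quad X(M)\to B'. \]
Polymorphisms of $B$, applied coordinatewise, are polymorphisms of $B'$.

A $\sigma$-structure is \emph{coherent} if all occurrences of an element $u$ in tuples give it
the same point type $\tau_u$. A step is \emph{bounded} if the type of its tuple imposes an upper
bound $\delta\bowtie r_i$ on the distance of its two positions. For each type and pair of
positions we fix a strongest such bound. The \emph{weight} $n$ of a walk of bounded steps counts
the parameters in these bounds. The walk is \emph{strict} if one of the bounds is strict.

A \emph{conflict} is such a walk, from $u$ to $v$, together with a lower bound
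$r_j\bowtie\delta$ of one of two kinds:
\begin{itemize}
\item[(K1)] the bound is $\beta_{\tau_u,\tau_v}$;
\item[(K2)] the walk moves from position to position inside one tuple, from $p$ to $q\ne p$,
and the type of this tuple imposes the bound on $p,q$.
\end{itemize}
The conflict \emph{yields} $n\cdot r\le r_j$ if the walk or the lower bound is strict, and
$n\cdot r<r_j$ otherwise. A structure is \emph{$D$-free} if it is coherent and no conflict yields
an inequality in $D$. If $X'\to X$ and $X$ is $D$-free, then so is $X'$.

\begin{lem}\label{lem:free}
Let $a\in O$. Then $a\in\Par(F,\Phi)$ iff every finite $D(a)$-free structure maps to $B'$.
\end{lem}
{\em Proof:}
Let $M$ be a finite model of $F$ with parameters $a$. By the triangle inequality and
Lemma~\ref{lem:beta}, $X(M)$ is $D(a)$-free. Together with compactness, this proves the
implication from right to left.

Now let $X$ be finite and $D(a)$-free, with $X\not\to B'$. Let $g$ be the largest $|n|$ occurring
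in $D(a)$. By Theorem~\ref{thm:facts}(b), we may assume that $X$ has no cycle through at most
$g+2$ tuples. In particular, tuples have no repeated entries, and two tuples share at most one
element. We may also assume that every element occurs in a tuple.

Give a step with upper bound $r_i$ the length $a_i$, or $a_i-\varepsilon$ if the bound is strict.
By (E), choose $\varepsilon$ so that all lengths are positive, and every walk with $n\cdot a>a_j$
has length greater than $a_j$. Let $d$ be the minimum of the shortest-walk distance and a
constant larger than all $a_j$. This metric satisfies all upper bounds.

Suppose that a lower bound $r_j\bowtie d(u,v)$ fails, where $u\ne v$ and the bound is
$\beta_{\tau_u,\tau_v}$ or is imposed by a tuple $e$. A shortest walk from $u$ to $v$ then has
$n\cdot a\le a_j$, and even $n\cdot a<a_j$ if neither the walk nor the bound is strict. In
particular it has at most $g$ steps. If the bound comes from $e$, the walk stays inside $e$, since
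otherwise it would produce a cycle through at most $g+1$ tuples. So we have a conflict that
yields an inequality in $D(a)$, a contradiction.

Interpret the predicates inside each tuple according to its type, and repair all pairs that
share no tuple. We obtain a model $M$ of $F$ with $X\to X(M)$. Hence $X(M)\not\to B'$, and
$M\not\models\Phi$.\QED

\begin{lem}\label{lem:template}
Given $U$, one can compute a non-empty finite $\sigma$-structure $A_U$ such that a finite $X$ is
$D_U$-free iff $X\to A_U$.
\end{lem}
{\em Proof:}
Define the profile of a walk as for estimates, by truncating its weight. The \emph{record} of a
walk consists of its profile and the point type at its start. There are finitely many records.
The record and the point type at the end determine whether the walk forms a conflict (K1) with
an inequality in $D_U$.

The elements of $A_U$ are the pairs $(\tau,W)$, where $\tau\in\Theta$ and $W$ is a set of records,
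none of which gives such a conflict with end type $\tau$. A tuple $((\tau_p,W_p))_p$ belongs to
the relation $\theta$ if:
\begin{itemize}
\item $\theta$ gives each position $p$ the point type $\tau_p$;
\item $\theta$ has no conflict (K2) with an inequality in $D_U$;
\item for every bounded step from $p$ to $q$, the set $W_q$ contains the record of this step,
and the extension by this step of each record in $W_p$.
\end{itemize}
These conditions are decidable, since there are finitely many profiles. By induction, the
record of a walk in $A_U$ ending at $(\tau,W)$ lies in $W$. So $A_U$ is $D_U$-free, and hence so is
every $X\to A_U$. Conversely, if $X$ is $D_U$-free, send $u$ to the pair of $\tau_u$ and the set of
records of walks ending at $u$. Elements that occur in no tuple can be sent anywhere.\QED

\medskip\noindent{\em Proof of Theorem~\ref{thm:dich}(1) and (3):}
For (3), compute $U$ with $D(a)=D_U$. By the two lemmas, $a\in\Par(F,\Phi)$ iff $A_U\to B'$.

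For (1), let $\G$ consist of the finite down-sets $S$ such that all finite $S$-free structures
map to $B'$. By Lemma~\ref{lem:free}, it satisfies the assumptions of Lemma~\ref{lem:vj}. We
claim that $D_U$ includes a member of $\G$ iff condition (1) of Theorem~\ref{thm:interp} holds
for $A_U$ and $B'$. That condition is decidable, because $B'$ has a Siggers polymorphism.

Let $S\in\G$ with $S\subseteq D_U$. As $S$ is finite, any failure of $S$-freeness is witnessed by a
substructure of bounded size, and such a substructure does not map to $A_U$. This size serves as
$\nu$. Conversely, let $\nu$ be given. Up to isomorphism, finitely many coherent structures with
at most $\nu$ elements are not $D_U$-free. For each, choose an inequality in $D_U$ yielded by one
of its conflicts. Let $S\subseteq D_U$ be the finite down-set they generate. In an $S$-free
structure, all substructures with at most $\nu$ elements map to $A_U$. Hence $S\in\G$.\QED

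\subsection{Case 2: There is no Siggers polymorphism}

{\em Proof of Theorem~\ref{thm:dich}(2):}
By the undecidability of the word problem for groups \cite{Boone}, it is undecidable whether a
closed edge path $v_0,\dots,v_{l-1}$ in a finite two-dimensional simplicial complex $\mathcal K$ is
contractible. Indices are taken modulo $l$. After subdivision we may assume that $l\ge4$ and that
pairwise adjacent vertices always span a simplex. Write $v\sim w$ if $v$ and $w$ are equal or
adjacent.

The premise $F$ uses unary predicates $C_0,\dots,C_{l-1}$ and states
\[ C_i(x)\wedge C_j(y)\to r_2<d(x,y)\qquad\text{for } j\notin\{i-1,i,i+1\}. \]
It is elastic. The conclusion $\Phi$ asks for a map $q$ to the vertices of $\mathcal K$ with
\[\begin{array}{l}
C_i(x)\cc q(x)\in\{v_i,v_{i+1}\},\qquad C_{i-1}(x)\wedge C_i(x)\cc q(x)=v_i,\\
d(x,y)\le r_1\cc q(x)\sim q(y).
\end{array}\]
This is an $H$-conclusion for a finite structure $H$. By Theorem~\ref{thm:facts}(a), exhaustive
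search finds a pp-power of $B$ that is homomorphically equivalent to $H$. This turns $\Phi$ into
an equivalent $B$-conclusion. We show that $\Par(F,\Phi)\ne\emptyset$ iff the path is contractible.

\smallskip
Let $a\in\Par(F,\Phi)$. Take a filled regular $l$-gon in the plane, with closed sides $C_i$, so
large that $F$ holds. Let $q$ witness $\Phi$, and triangulate the polygon with edges of length at
most $a_1$. Then $q$ defines a simplicial map to $\mathcal K$. It sends side $i$ to a path from $v_i$
to $v_{i+1}$ inside the edge $v_iv_{i+1}$. So the given path is contractible.

\smallskip
Conversely, assume that it is contractible. Let $\Delta$ be the set of $u\in[0,1]^l$ whose support
lies in some $\{i-1,i\}$. It consists of $l$ squares arranged around the origin, and is therefore a
disc. Its boundary is the union of the arcs $\{u\in\Delta\mid u_i=1\}$. So there is a continuous
$f\colon\Delta\to\mathcal K$ that maps the $i$-th arc to the edge $v_iv_{i+1}$, and the corner
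$u_{i-1}=u_i=1$ to $v_i$. By uniform continuity there is an $\eta>0$ such that, whenever
$\|u-u'\|_\infty\le\eta$, each barycentric coordinate of $f(u)$ differs from that of $f(u')$ by less
than $1/3$.

Take $a$ with $2a_1/a_2\le\eta$, and any model of $F$ with parameters $a$. Put
\[ u_i(x)=\max\bigl(0,\,1-2\,d(x,C_i)/a_2\bigr), \]
where $d(x,\emptyset)=\infty$. If $u_i(x)$ and $u_j(x)$ are both positive, then $C_i$ and $C_j$
contain points at distance less than $a_2$, so $j\in\{i-1,i,i+1\}$. As $l\ge4$, it follows that
$u(x)\in\Delta$. Let $q(x)$ be a vertex with the largest barycentric coordinate in $f(u(x))$; this
coordinate is at least $1/3$. The first two conditions of $\Phi$ hold by the choice of $f$. If
$d(x,y)\le a_1$, then $\|u(x)-u(y)\|_\infty\le\eta$. So both $q(x)$ and $q(y)$ have positive
coordinates in $f(u(y))$, and $q(x)\sim q(y)$. Thus $a\in\Par(F,\Phi)$.\QED

\medskip\noindent
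We also obtain a classification for predicates of arbitrary arity. The \emph{shape} of a
non-empty clause is the pair $(p,n)$ of its numbers of positive and negative literals, counted
with repetitions.

\begin{cor}
Let $\mathcal S$ be a set of shapes. Consider elastic premises, and conclusions
$\exists\ov Q\,N$ in which the $\ov Q$-part of every clause is empty or has a shape in $\mathcal S$.
Weakest constraints are computable iff one of the following five conditions is satisfied by all
$(p,n)\in\mathcal S$:
\[ p\le1,\qquad n\le1,\qquad p+n\le2,\qquad p\ge1,\qquad n\ge1. \]
\end{cor}
{\em Proof:}
The first three cases follow from Theorem~\ref{thm:horn}, applied to $\ov Q$ or to the
complements, and from Corollary~\ref{cor:krom}. In the last two cases, constant predicates
satisfy all clauses with a non-empty $\ov Q$-part, and the remaining clauses are Horn.

Suppose that all five conditions fail. The failure of the last two provides positive and
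negative unit clauses, by repeating a literal. So we can define predicates that are constantly
true or false, and use them to pad shorter clauses. The failure of the first two then provides
$Q\vee Q'$ and $\neg Q\vee\neg Q'$, so complements can be defined. The failure of the third now
provides all clauses with at most three literals. Longer clauses can be split using new
predicates. Hence the conclusions in the preceding proof can be expressed.\QED

\section{Conclusions}\label{sec:concl}

Over the class of all metric spaces, every entailment between comparison sentences has a linear
weakest constraint on its constant parameters. For elastic premises we computed this constraint
when the conclusion is a Horn fixpoint. For $B$-problems we determined exactly when it is
computable. The negative case is not caused by undecidable instances: each rational parameter
value can be tested, and the constraint is a finite formula, but no algorithm finds it.

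Several questions remain open. Our algorithms terminate by a well-quasi-ordering argument; we
have no complexity bound and no implementation. We do not know whether
Theorem~\ref{thm:dich}(1) extends to unknown functions of higher arity, or to comparisons between
distances. Parameters that are functions, which \cite{PMS} also considers, are not covered.
Finally, our constraints are sufficient for networks in the Euclidean plane, but
Example~\ref{ex:sharp} shows that a weakest one need not exist there.

\end{document}
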